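# How Many Examples Does Sparsification Need? A Tight Trade-off between Support, Labels and Unlabeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The second stage of the method of Li, Yang, Zhang, and Jin (2017) replaces a dense linear model by one with $K$ nonzero weights. It is meant to add at most $\epsilon$ to the risk with probability $1-\delta$. We determine, up to constant factors, the smallest $K$ for which any procedure can guarantee this in the worst case. The setting is least squares in arbitrary dimension, with the features, the labels and the $\ell_1$ norm of the dense model bounded by one, $\epsilon\le 1$, and $\delta<1/2$ fixed. Given $n$ fresh labeled examples and $m\ge n$ fresh unlabeled ones, the answer is

$$K=\Theta\left(\frac1\epsilon+\frac{1}{(m+1)(n+1)\,\epsilon^2}\right).$$

In particular, (i) without examples the support must be $\Omega(1/\epsilon^2)$, even when the second moments of the features are known; and (ii) support $O(1/\epsilon)$ takes $\Theta(1/\epsilon)$ unlabeled examples, or only $\Theta(1/\sqrt\epsilon)$ labeled ones. We also show that the distribution dependent bound of Li et al. fails as stated, and we determine how much data restores it. The upper bounds are attained in polynomial time.

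---

A common way to obtain a sparse predictor is to train a dense one and then discard most of its weights. Let $(x,y)$ follow an unknown distribution with $x\in[-1,1]^d$ and $|y|\le B$, and let $R(w)=\mathrm E[(w^\top x-y)^2]$. Write $\mathrm{ER}(w)=R(w)-R(w_*)$ for the excess risk over the best model $w_*$ in the $\ell_1$ ball of radius $B$. Given a dense model $\widehat w$ in this ball, we want a $K$-sparse model $\widetilde w$ such that

$$\Pr(H>\epsilon)\le\delta,\qquad\text{where } H=\mathrm{ER}(\widetilde w)-\mathrm{ER}(\widehat w)=R(\widetilde w)-R(\widehat w). \tag{1}$$

Li et al. (2017) draw $K$ coordinates independently with probabilities proportional to $|\widehat w_j|\sigma_j$, where $\sigma_j^2=\mathrm E[x_j^2]$. With $S=\sum_j|\widehat w_j|\sigma_j$, they prove $\mathrm E[H]\le S^2/K$. Their Theorem 3 concludes by Markov's inequality that $K=\lceil S^2/(\epsilon\delta)\rceil$ gives (1). However, $H$ takes both signs. Its linear part has mean zero but fluctuates on the scale $1/\sqrt K$, and we show that the conclusion fails even for $\widehat w=w_*$.

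This raises three questions. (i) Can a better use of the second moments give (1) with support $O(1/\epsilon)$? (ii) If not, how many examples does the second stage need, and do they have to be labeled? (iii) When is the constant $S^2$ attainable?

We answer all three with matching lower and upper bounds. The first answer is negative. For the second, the numbers of labeled and unlabeled examples enter through their *product*. As a result, about $1/\sqrt\epsilon$ labeled examples suffice in every dimension, far fewer than are needed to estimate a risk to accuracy $\epsilon$. For the third, the constant $S^2$ cannot be reached from unlabeled data alone when $S\ll B$.

Our subject is the guarantee (1), in which $\mathrm{ER}(\widehat w)$ has coefficient one. A weaker guarantee needs no data. Sampling proportionally to $|\widehat w_j|$ keeps $\widetilde w$ in the ball, so $\mathrm{ER}(\widetilde w)\ge0$, and Markov's inequality gives $\mathrm{ER}(\widetilde w)\le(\mathrm{ER}(\widehat w)+B^2/K)/\delta$ with probability $1-\delta$. The qualitative conclusion of Li et al. therefore survives when $\mathrm{ER}(\widehat w)=O(\epsilon)$. Guarantee (1) also protects models that are far from that accuracy, as is common in high dimension.

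## Related Work

Sparsification by independent sampling goes back to Maurey (Pisier, 1981). Shalev-Shwartz, Srebro, and Zhang (2010) applied it to linear prediction in a setting where the risk can be evaluated, so one may repeat the sampling and keep the best draw. With only a sample this is costly. Two draws differ by about $B/\sqrt K$ in $L_2$, so $n$ held-out examples resolve their risks to about $B^2/\sqrt{Kn}$. At support $B^2/\epsilon$ this calls for about $B^2/\epsilon$ labels. We need the square root of that number. A gap between guarantees in expectation and in probability is also known in aggregation (Audibert, 2007).

Several lines of work beat independent sampling by balancing the sample against a known geometry. They include multilevel Monte Carlo methods (Krieg, 2019), the self-balancing walk (Alweiss, Liu, and Sawhney, 2021), kernel thinning (Dwivedi and Mackey, 2022) and the Gram–Schmidt walk design (Harshaw et al., 2024). Kernel thinning, for instance, integrates a fixed function of bounded RKHS norm with error $\widetilde O(1/K)$. The rate $1/K$ for a *known* feature covariance is thus essentially implicit in this literature. Closest in purpose is the work of Chee et al. (2025), who round network weights so as to cancel the first-order change in loss on calibration data.

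- **Similarities.** Our sampler uses feedback, as the self-balancing walk does, and its covariance bound has the ridge form obtained by Harshaw et al. Each round applies the $\ell_2$ sampling estimator used by Clarkson, Hazan, and Woodruff (2012). We pass from the sample to the population by adapting the exchangeability argument of Mourtada and Rosasco (2022).
- **Differences.** The balancing results take the geometry as given, whereas we determine how much data is needed to learn enough of it. Chee et al. prove an upper bound under eigenvalue decay and fourth moment conditions. We assume only boundedness and prove a matching lower bound. To our knowledge, the product law and the use of a noisy gradient step to absorb the sampling error are new.

## The Sample and Support Complexity of Sparsification

Fix $0<S\le B$. An *instance* consists of a dimension $d$, a distribution on $[-1,1]^d\times[-B,B]$, and a vector $\widehat w$ with

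$$\|\widehat w\|_1\le B,\qquad \sum_j|\widehat w_j|\sigma_j\le S .$$

When $S=B$, the second condition follows from the first.

A *$(K,m,n)$-sparsifier* is a randomized procedure that receives $B$, $S$, $\widehat w$ and $\sigma_1,\dots,\sigma_d$, together with $n$ labeled and $m$ unlabeled examples drawn independently from the distribution. It returns any vector $\widetilde w$ with at most $K$ nonzero entries. As with the distribution dependent sampling of Li et al., the output may leave the $\ell_1$ ball.

Throughout, $K\ge1$ and $m\ge n\ge0$. We write $\bar m=m+1$, $\bar n=n+1$, and $\|\cdot\|$ for the Euclidean norm. The rate that governs the problem is

$$\Phi=\underbrace{\frac{S^2}{K}}_{\Phi_1}+\underbrace{\frac{BS}{K\sqrt{\bar n}}}_{\Phi_2}+\underbrace{\frac{B\min\{S,\,B/\sqrt{\bar n}\}}{\sqrt{K\bar m}}}_{\Phi_3}.$$

We state the lower bound first, then an algorithm that attains it, and then the resulting support complexity.

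### Lower Bound

A small example shows what goes wrong with independent sampling.

**Example.** Let $B=1$, $x=(\xi_1,\xi_2/2)$ and $y=(\xi_1+\xi_2)/2$, where $\xi_1,\xi_2$ are independent uniform signs. Then $R(w)=(w_1-\frac12)^2+\frac14(w_2-1)^2$. The constrained optimum is $w_*=(\frac25,\frac35)$, with $\nabla R(w_*)=(-\frac15,-\frac15)$.

Take $\widehat w=w_*$. The probabilities of Li et al. are $(\frac47,\frac37)$. If $F$ is the fraction of the $K$ draws that select the first coordinate, their output is $\widetilde w=(\frac7{10}F,\frac75(1-F))$. By convexity,

$$H\ge\nabla R(w_*)^\top(\widetilde w-w_*)=\tfrac7{50}\left(F-\tfrac47\right).$$

For $K=\lceil S^2/(\epsilon\delta)\rceil$ we have $\epsilon\sqrt K\to0$ as $\epsilon\to0$. The central limit theorem then gives $\liminf\Pr(H>\epsilon)\ge\frac12$, so (1) fails for every $\delta<\frac12$.

The next theorem applies to every procedure.

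**Theorem 1.** *Let $0<\delta<\frac12$, $\tau=(1-2\delta)/8$ and $c_\delta=\tau^3/28$. For every $(K,m,n)$-sparsifier there is an instance with $d=4K$ on which*

$$\Pr(H>c_\delta\Phi)>\delta .$$

*The instance can be chosen so that $\mathrm E[xx^\top]\succeq\frac{S^2}{2B^2}I$ and $\mathrm{ER}(\widehat w)\le B^2/\bar n$.*

**Remark 1 (Strong convexity does not help).** The hard instances have a strongly convex risk. Their dense model already has excess risk $O(B^2/\bar n)$, the order of a fast rate on $n$ examples.

### A Matching Algorithm

Dividing $y$, $\widehat w$ and $S$ by $B$, we may assume $B=1$. We delete the coordinates with $\widehat w_j=0$ and change variables by

$$p_j=|\widehat w_j|\left(1+\frac{\sigma_j}{S}\right),\qquad D=\mathrm{diag}\left(\frac{\widehat w_j}{\sqrt{p_j}}\right),\qquad \widehat v=(\sqrt{p_j})_j,\qquad z=Dx .$$

The weights $p_j$ form a defensive mixture (Hesterberg, 1995) of magnitude sampling and distribution dependent sampling. They give

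$$\widehat w=D\widehat v,\qquad\|\widehat v\|^2\le2,\qquad\|z\|\le1,\qquad \mathrm E\|z\|^2\le S^2. \tag{2}$$

Let $r=\widehat w^\top x-y\in[-2,2]$, $g=\mathrm E[rz]$ and $A=\mathrm E[zz^\top]$. For every vector $h$,

$$R(D(\widehat v+h))-R(\widehat w)=2g^\top h+h^\top Ah. \tag{3}$$

The first ingredient samples one coordinate per round and steers each round against the error accumulated so far.

> **Algorithm 1: Randomized Sparsification with Feedback**
>
> **Input:** a vector $v$, a budget $K$ and a matrix $G\succeq0$.
>
> Set $s_0=0$. For $k=1,\dots,K$:
> 1. Compute $a_k=\frac1K\left[v-G\left(s_{k-1}-\frac{k-1}{K}v\right)\right]$.
> 2. Sample $j$ with probability $a_{k,j}^2/\|a_k\|^2$.
> 3. Obtain $s_k$ by adding $\|a_k\|^2/a_{k,j}$ to coordinate $j$ of $s_{k-1}$. (If $a_k=0$, skip the sampling and set $s_k=s_{k-1}$.)
>
> **Output:** $\widetilde v=s_K$.

The full procedure builds $G$ from the unlabeled examples. It uses the labels for a single preconditioned gradient step.

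> **Algorithm 2: Sparsification from Examples** (for $B=1$)
>
> 1. Set $\lambda=\max\left\{\frac{4S^2}{K},\frac{\min(\bar nS^2,1)}{\bar m}\right\}$, $\ \rho=\sqrt{\bar m\lambda}$, and $\eta=\min\left\{\sqrt{\frac{\bar n}{K\lambda}},\frac1{4S^2}\right\}$.
> 2. From the unlabeled examples $z_1,\dots,z_m$, form $\bar z_i=z_i/\max(\rho,\|z_i\|)$, $G=\sum_{i=1}^m\bar z_i\bar z_i^\top$ and $C=(I+G)^{-1}$. If $\mathrm{tr}\,G>K/2$, output $0$ and stop.
> 3. Let $\widehat g$ be the average of $rz\,\mathbf 1\{\|z\|\le\rho\}$ over the labeled examples, with $\widehat g=0$ if $n=0$.
> 4. Run Algorithm 1 with $v=\widehat v-\eta C\widehat g$, $K$ and $G$.
>
> **Output:** $\widetilde w=D\widetilde v$.

**Theorem 2.** *Algorithm 2 is a $(K,m,n)$-sparsifier. On every instance and for every $\epsilon>0$,*

$$\Pr(H>\epsilon)\le1000\left(\frac{\Phi}{\epsilon}+\frac1K\right).$$

**Remark 2 (Why the product appears).** Informally, take $S=B=1$ and $m\le K$, and let $\gamma^2=g^\top Cg$. Sampling perturbs the risk by about $\gamma/\sqrt K$ to first order. The gradient step lowers it by about $\eta\gamma^2$ on average. Because $C$ damps the directions of large variance, the noise of the step is only about $\eta\gamma/\sqrt{mn}$. For any $\gamma$, the net first-order increase is then at most of order $1/(K\eta)+\eta/(mn)$. Our choice of $\eta$ makes this $1/\sqrt{Kmn}$. The algorithm never needs an accurate estimate of $g$.

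### Support Complexity

Let $K_*$ be the least $K\ge1$ for which some $(K,m,n)$-sparsifier satisfies (1) on all instances.

**Theorem 3.** *For $0<\delta<\frac12$, $0<\epsilon\le S^2$ and $m\ge n\ge0$,*

$$K_*=\Theta\left(\frac{S^2}{\epsilon}+\frac{BS}{\epsilon\sqrt{\bar n}}+\frac{B^2\min\{S^2,\,B^2/\bar n\}}{\bar m\,\epsilon^2}\right),$$

*where the constants depend only on $\delta$.*

For $S=B=1$ and positive sample sizes, this reads as follows.

| Data available | Order of $K_*$ | Needed for $K_*=O(1/\epsilon)$ |
|---|---|---|
| none | $1/\epsilon^2$ | impossible |
| $m$ unlabeled | $1/\epsilon+1/(m\epsilon^2)$ | $m=\Omega(1/\epsilon)$ |
| $n$ labeled | $1/\epsilon+1/(n^2\epsilon^2)$ | $n=\Omega(1/\sqrt\epsilon)$ |
| $n$ labeled, $m\ge n$ unlabeled | $1/\epsilon+1/(mn\epsilon^2)$ | $mn=\Omega(1/\epsilon)$ |

In the third row, the upper bound follows by hiding half of the labels, and the lower bound by granting $n$ extra unlabeled examples.

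**Remark 3 (The distribution dependent constant).** The support $O(S^2/\epsilon)$ stated by Li et al. is attainable exactly when

$$\bar n=\Omega(B^2/S^2)\qquad\text{and}\qquad\bar m\bar n=\Omega\big(B^4/(S^2\epsilon)\big).$$

With second moments alone, the optimal support is $\Theta(B^2S^2/\epsilon^2)$. With arbitrarily many unlabeled examples and no labels, it is $\Theta(BS/\epsilon)$.

### Implementation

A product with $G$ costs $O(md)$ operations, and $C\widehat g$ can be computed from an $m\times m$ linear system by the Woodbury identity. Algorithm 2 therefore uses $O(K\bar md+m^2d+m^3)$ arithmetic operations.

The analysis uses the $\sigma_j$ only through (2). Any upper bounds on them that satisfy $\sum_j|\widehat w_j|\sigma_j\le S$ will do. In particular, for $S=B$ one can set every $\sigma_j=1$.

## Main Analysis

We take $B=1$ throughout.

### Proof of Theorem 1

Let $d=4K$, let every entry of $\widehat w$ equal $1/(2d)$, and write $u=\widetilde w-\widehat w$. At least $3K$ entries of $u$ equal $-1/(2d)$. We give one construction for $\Phi_1+\Phi_2$ and one for $\Phi_3$.

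**A feature of hidden importance.** Let $x=S\xi$, with $\xi$ uniform on $\{\pm1\}^d$, and let $y=\widehat w^\top x+\omega/2$ with $\omega\in\{\pm1\}$. Under $P_0$ the sign $\omega$ is uniform and independent of $\xi$. Under $P_J$, for $J\in[d]$,

$$\mathrm E[\omega\mid\xi]=\nu\xi_J,\qquad \nu=\frac1{4\sqrt{\bar n}}.$$

These are valid instances, because $|y|\le1$ and $\sum_j|\widehat w_j|\sigma_j=S/2$. They all have the same distribution of $x$.

By averaging, some $J$ has $\widetilde w_J=0$ with probability at least $3/4$ under $P_0$. For one labeled example, $\mathrm{KL}(P_J\|P_0)\le\chi^2(P_J\|P_0)=\nu^2$. By Pinsker's inequality, the two laws of the whole sample are within total variation distance $\sqrt{n\nu^2/2}<1/4$. Hence $\widetilde w_J=0$ with probability greater than $1/2$ under $P_J$.

Under $P_J$ we have $H=S^2\|u\|^2-S\nu u_J$. When $\widetilde w_J=0$, this gives

$$H\ge\frac{3KS^2}{4d^2}+\frac{S\nu}{2d}\ge\frac{\Phi_1+\Phi_2}{32}. \tag{4}$$

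Minimizing the formula for $H$ over all $u$ shows that $\mathrm{ER}(\widehat w)\le\nu^2/4\le1/\bar n$. Also, $\mathrm E[xx^\top]=S^2I$.

**A rare and varied subpopulation.** We now use a subpopulation that is too rare to be labeled and too varied to be covered by the unlabeled sample. Set

$$q=\frac{\tau}{\bar n},\qquad N=\left\lceil\frac{2\bar m}{\tau^2\bar n}\right\rceil,\qquad a=\min\left\{1,\frac{S}{\sqrt q}\right\}.$$

Since $\bar m\ge\bar n$, we have $2/\tau^2\le N\le3\bar m/(\tau^2\bar n)$.

Choose $\xi^1,\dots,\xi^N\in\{\pm1\}^d$ and $\theta\in\{\pm1\}$ uniformly and independently. They define a distribution in which each example has a type in $\{0,\dots,N\}$:

- Type $0$ has probability $1-q$. Here $x=S\xi$ for a fresh uniform sign vector $\xi$, and $y=\widehat w^\top x$.
- Each type $i\ge1$ has probability $q/N$. Here $x=a\xi^i$ and $y=\widehat w^\top x-\theta/2$.

The second moments $\sigma_j^2=(1-q)S^2+qa^2\le2S^2$ do not depend on the random choices. Every such distribution gives a valid instance, with $\mathrm E[xx^\top]\succeq(1-q)S^2I\succeq\frac12S^2I$ and $\mathrm{ER}(\widehat w)\le R(\widehat w)=q/4\le1/\bar n$. Dropping the nonnegative quadratic term of $H$ yields

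$$H\ge\frac{qa}{N}\,\theta Z,\qquad Z=\sum_{i=1}^Nu^\top\xi^i. \tag{5}$$

Let $\mathcal A$ be the event that all labeled examples have type $0$ and at most $N/2$ unlabeled examples have nonzero type. The union bound and Markov's inequality give

$$\Pr(\mathcal A^c)\le nq+\frac{2mq}{N}\le\tau+\tau^3\le2\tau .$$

Condition on types for which $\mathcal A$ holds, on the observed inputs, and on the sparsifier's internal randomness. This fixes $u$. The sign $\theta$ and the vectors $\xi^i$ of the unobserved types remain independent and uniform.

At least $N/2$ types are unobserved, so $Z$ contains at least $3NK/2$ independent signs with coefficient $-1/(2d)$. Keep $NK$ of them, call their sum $W$, and condition on the other entries of the $\xi^i$. Then $Z$ equals a constant minus $W/(2d)$. The values of $W$ are spaced two apart, and each has probability at most $(NK)^{-1/2}$. Therefore, conditionally,

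$$\Pr\left(|Z|\le\frac{\tau\sqrt{NK}}{2d}\right)\le\frac{\tau\sqrt{NK}+1}{\sqrt{NK}}\le2\tau .$$

The sign $\theta$ is conditionally independent of $Z$. So with overall probability at least $(1-2\tau)^2/2\ge\frac14+\frac\delta2>\delta$, inequality (5) gives

$$H>\frac{\tau qa}{8\sqrt{NK}}\ge\frac{\tau^3a}{14\sqrt{K\bar m\bar n}}\ge\frac{\tau^3}{14}\,\Phi_3. \tag{6}$$

The last step uses $a\ge\min\{1,S\sqrt{\bar n}\}$. By averaging, (6) holds with probability greater than $\delta$ for some fixed choice of $\xi^1,\dots,\xi^N$ and $\theta$.

One of $\Phi_1+\Phi_2$ and $\Phi_3$ is at least $\Phi/2$. The theorem follows from (4) or (6), respectively. ∎

### Proof of Theorem 2

We use two lemmas, both proved in the appendix. The first describes Algorithm 1.

**Lemma 1.** *If $\mathrm{tr}\,G\le K/2$, the output of Algorithm 1 has at most $K$ nonzero entries and satisfies*

$$\mathrm E[\widetilde v]=v,\qquad\mathrm{Cov}(\widetilde v)\preceq\frac{4\|v\|^2}{K}(I+G)^{-1}.$$

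The second describes the matrix $C$ of Algorithm 2. Define

$$A_0=\mathrm E[zz^\top\mathbf 1\{\|z\|\le\rho\}],\qquad g_0=\mathrm E[rz\,\mathbf 1\{\|z\|\le\rho\}],\qquad g_1=g-g_0,$$

and let $\alpha(h)=h^\top CA_0Ch/(h^\top Ch)$, with $\alpha(0)=0$.

**Lemma 2.** *Over the draw of the unlabeled sample:*

*(a) $\Pr(\mathrm{tr}\,G>K/2)\le4/K$.*

*(b) $\mathrm E[\alpha(h)]\le4\lambda$ for every fixed $h$, and $\mathrm E[CA_0C]\preceq4\lambda I$.*

*(c) $\mathrm E[g_1^\top Cg_1]\le16\lambda/\bar n$.*

Put $\phi=\sqrt{\lambda/(K\bar n)}$. The definitions of $\lambda$ and $\eta$ give

$$\phi=\max\{2\Phi_2,\Phi_3\},\qquad\frac{\eta\lambda}{\bar n}\le\phi,\qquad\frac{\eta^2\lambda}{\bar n}\le\frac1K,\qquad\frac1{K\eta}\le\phi+4\Phi_1. \tag{7}$$

We repeatedly use $0\prec C\preceq I$ and $\mathrm{tr}\,A_0\le\mathrm{tr}\,A\le S^2$.

**The case $n\ge1$.** Condition on an unlabeled sample with $\mathrm{tr}\,G\le K/2$, and write

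$$\widetilde v-\widehat v=-\eta Cg_0+\zeta,\qquad\Gamma=\eta\,(g^\top Cg+g_0^\top Cg_0),\qquad b=\eta\,g_1^\top Cg_1 .$$

Here $\Gamma$ measures the gain from the gradient step, and $b$ measures the bias from truncation. We have $2\eta g^\top Cg_0=\Gamma-b$. Since $\eta S^2\le1/4$, we also have $2\eta^2g_0^\top CACg_0\le\Gamma/2$. Substituting into (3) gives

$$H\le-\frac\Gamma2+2g^\top\zeta+\left(b+2\zeta^\top A\zeta\right). \tag{8}$$

Next we bound the covariance of $\zeta$. The estimate $\widehat g$ has mean $g_0$ and covariance at most $4A_0/n\preceq8A_0/\bar n$. Since $\eta^2S^2/\bar n\le S^2/(K\lambda)\le1/4$,

$$\mathrm E\|v\|^2\le2\|\widehat v\|^2+2\eta^2\|Cg_0\|^2+\frac{8\eta^2S^2}{\bar n}\le6+2\eta\Gamma .$$

Now $\zeta=-\eta C(\widehat g-g_0)+(\widetilde v-v)$. By Lemma 1, the second summand has mean zero given the labeled sample. Hence $\mathrm E[\zeta]=0$ and

$$\mathrm{Cov}(\zeta)\preceq\frac{8\eta^2}{\bar n}CA_0C+\frac{24+8\eta\Gamma}{K}\,C .$$

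Using $g^\top Cg\le\Gamma/\eta$ in the first line below, and $\eta S^2\le1/4$ in the second, we obtain

$$\mathrm E[(g^\top\zeta)^2]\le\Gamma\left(\frac{8\eta\,\alpha(g)}{\bar n}+\frac{24}{K\eta}\right)+\frac{8\Gamma^2}{K}, \tag{9}$$

$$\mathrm E[\zeta^\top A\zeta]\le\frac{8\eta^2}{\bar n}\mathrm{tr}(ACA_0C)+24\Phi_1+\frac{2\Gamma}{K}. \tag{10}$$

Inequality (9) is the key point: the linear term can have large variance only when the gain $\Gamma$ is large.

Let $T=\epsilon+\Gamma/2$. By (8), $H>\epsilon$ requires either $g^\top\zeta>T/4$ or $b+2\zeta^\top A\zeta>T/2$. Since $T^2\ge2\epsilon\Gamma$ and $T^2\ge\Gamma^2/4$, Chebyshev's inequality and (9) give

$$\Pr\left(g^\top\zeta>\frac T4\right)\le\frac1\epsilon\left(\frac{64\eta\,\alpha(g)}{\bar n}+\frac{192}{K\eta}\right)+\frac{512}{K}.$$

The variable $b+2\zeta^\top A\zeta$ is nonnegative, and $T\ge\max\{\epsilon,\Gamma/2\}$. Markov's inequality and (10) give

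$$\Pr\left(b+2\zeta^\top A\zeta>\frac T2\right)\le\frac1\epsilon\left(2b+\frac{32\eta^2}{\bar n}\mathrm{tr}(ACA_0C)+96\Phi_1\right)+\frac{16}{K}.$$

Both right-hand sides are defined and nonnegative for every unlabeled sample, so we may average them over all such samples. By Lemma 2,

$$\mathrm E[\alpha(g)]\le4\lambda,\qquad\mathrm E[b]\le\frac{16\eta\lambda}{\bar n},\qquad\mathrm E[\mathrm{tr}(ACA_0C)]\le4\lambda S^2 .$$

Adding the probability in Lemma 2(a) and applying (7), we conclude that

$$\Pr(H>\epsilon)\le\frac{480\phi+992\Phi_1}{\epsilon}+\frac{532}{K}\le1000\left(\frac\Phi\epsilon+\frac1K\right).$$

**The case $n=0$.** Here $v=\widehat v$. On the event $\mathcal E=\{\mathrm{tr}\,G\le K/2\}$, Lemma 1 shows that $\widetilde v-\widehat v$ has conditional mean zero and covariance at most $8C/K$.

For fixed $C$, the Cauchy–Schwarz inequality gives

$$g_0^\top Cg_0=\mathrm E_{x,y}\left[r\,\mathbf 1\{\|z\|\le\rho\}\,z^\top Cg_0\right]\le2\,(g_0^\top CA_0Cg_0)^{1/2}.$$

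Thus $g_0^\top Cg_0\le4\alpha(g_0)$. Lemma 2 then yields

$$\mathrm E[g^\top Cg]\le2\mathrm E[g_0^\top Cg_0]+2\mathrm E[g_1^\top Cg_1]\le64\lambda.$$

By (3) and (7),

$$\mathrm E\left[|H|\,\mathbf 1_{\mathcal E}\right]\le2\sqrt{512\lambda/K}+8\Phi_1\le92\Phi .$$

Hence $\Pr(H>\epsilon)\le92\Phi/\epsilon+4/K$. ∎

### Proof of Theorem 3

Let $\Psi$ denote the sum in the theorem. Its three terms equal $K\Phi_1/\epsilon$, $K\Phi_2/\epsilon$ and $K(\Phi_3/\epsilon)^2$.

If a sparsifier satisfies (1) on all instances, Theorem 1 forces $\Phi<\epsilon/c_\delta$. Therefore $\Psi\le2K/c_\delta^2$.

Conversely, suppose $K\ge t\Psi$ with $t\ge1$. Then $\Phi/\epsilon\le1/t+1/\sqrt t$. Since $\epsilon\le S^2$, we have $\Psi\ge1$, and so $1/K\le1/t$. Theorem 2 bounds the failure probability by $3000/\sqrt t$, which equals $\delta$ for $t=(3000/\delta)^2$. ∎

## Conclusions

Sparsifying a model without increasing its risk is a statistical problem with its own sample complexity. For bounded least squares at any fixed confidence above one half, and for $\epsilon\le S^2$, we have determined its worst-case support complexity up to constant factors. Second moments alone lead to support of order $1/\epsilon^2$. Support of order $1/\epsilon$ becomes possible once the product of the labeled and unlabeled sample sizes reaches order $1/\epsilon$.

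Our bounds do not match in their dependence on $\delta$, and the sharp behavior as $\delta\to0$ remains open. The upper bound also uses examples that are independent of $\widehat w$. It would be useful to know when the examples of the first stage can be reused.

## References

Alweiss, R.; Liu, Y. P.; and Sawhney, M. 2021. Discrepancy minimization via a self-balancing walk. In *STOC*.

Audibert, J.-Y. 2007. Progressive mixture rules are deviation suboptimal. In *NIPS*.

Chee, J.; Backurs, A.; Heck, R.; Zhang, L.; Kulkarni, J.; Rothvoss, T.; and Gopi, S. 2025. DiscQuant: A quantization method for neural networks inspired by discrepancy theory. arXiv:2501.06417.

Clarkson, K. L.; Hazan, E.; and Woodruff, D. P. 2012. Sublinear optimization for machine learning. *Journal of the ACM* 59(5).

Dwivedi, R., and Mackey, L. 2022. Generalized kernel thinning. In *ICLR*.

Harshaw, C.; Sävje, F.; Spielman, D. A.; and Zhang, P. 2024. Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *Journal of the American Statistical Association* 119.

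Hesterberg, T. 1995. Weighted average importance sampling and defensive mixture distributions. *Technometrics* 37(2).

Krieg, D. 2019. Optimal Monte Carlo methods for $L^2$-approximation. *Constructive Approximation* 49.

Li, Z.; Yang, T.; Zhang, L.; and Jin, R. 2017. A two-stage approach for learning a sparse model with sharp excess risk analysis. In *AAAI*.

Mourtada, J., and Rosasco, L. 2022. An elementary analysis of ridge regression with random design. *Comptes Rendus Mathématique* 360.

Pisier, G. 1981. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique.

Shalev-Shwartz, S.; Srebro, N.; and Zhang, T. 2010. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM Journal on Optimization* 20(6).

## Appendix

### Proof of Lemma 1

Each round changes at most one coordinate, so $\widetilde v$ is $K$-sparse. Given the past, the increment $s_k-s_{k-1}$ has mean $a_k$. Its second moment matrix is diagonal, with entries at most $\|a_k\|^2$. Thus $\psi_k=s_k-s_{k-1}-a_k$ is a martingale difference with conditional covariance at most $\|a_k\|^2I$.

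Let $M=G/K$ and $e_k=s_k-\frac kKv$. Then $\mathrm{tr}\,M\le1/2$, and

$$a_k=\frac vK-Me_{k-1},\qquad e_k=(I-M)e_{k-1}+\psi_k,\qquad e_0=0 .$$

It follows that $\mathrm E[e_k]=0$ and

$$\mathrm{Cov}(e_k)\preceq\sum_{i=1}^k\mathrm E\|a_i\|^2\,(I-M)^{2(k-i)}. \tag{11}$$

Every eigenvalue $\mu$ of $M$ lies in $[0,\frac12]$. With the convention $1/0=\infty$, it satisfies

$$\sum_{i=0}^{K-1}(1-\mu)^{2i}\le\min\left\{K,\frac1\mu\right\}\le\frac{2K}{1+K\mu}. \tag{12}$$

We claim that $\mathrm E\|a_k\|^2\le\beta:=2\|v\|^2/K^2$ for all $k\le K$. This holds for $k=1$. If it holds up to $k<K$, then (11) and (12) give

$$\mathrm E\|a_{k+1}\|^2=\frac{\|v\|^2}{K^2}+\mathrm{tr}\big(M\,\mathrm{Cov}(e_k)\,M\big)\le\frac\beta2+\beta\,\mathrm{tr}\,M\le\beta .$$

Finally, $\widetilde v-v=e_K$. Applying (11) and (12) once more gives

$$\mathrm{Cov}(\widetilde v)\preceq2K\beta\,(I+KM)^{-1}=\frac{4\|v\|^2}{K}(I+G)^{-1}.\qquad∎$$

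### Proof of Lemma 2

(a) The trace of $G$ is a sum of independent variables $\|\bar z_i\|^2\in[0,1]$. Its mean is at most $mS^2/\rho^2\le S^2/\lambda\le K/4$, and its variance is at most its mean. Chebyshev's inequality gives the claim.

(b) Let $\bar z_{m+1}$ come from one further independent example, and put

$$G_+=G+\bar z_{m+1}\bar z_{m+1}^\top,\qquad C_+=(I+G_+)^{-1}\preceq C .$$

The Sherman–Morrison formula gives

$$C\bar z_{m+1}=\left(1+\bar z_{m+1}^\top C\bar z_{m+1}\right)C_+\bar z_{m+1},$$

and the scalar factor lies in $[1,2]$. Also, $A_0\preceq\rho^2\,\mathrm E[\bar z_{m+1}\bar z_{m+1}^\top]$. For $h\ne0$ we therefore have

$$\mathrm E[\alpha(h)]\le\rho^2\,\mathrm E\frac{(h^\top C\bar z_{m+1})^2}{h^\top Ch}\le4\rho^2\,\mathrm E\frac{(h^\top C_+\bar z_{m+1})^2}{h^\top C_+h}=\frac{4\rho^2}{\bar m}\,\mathrm E\frac{h^\top C_+G_+C_+h}{h^\top C_+h}\le4\lambda .$$

The equality uses the exchangeability of the $m+1$ examples. The last step uses $C_+G_+C_+\preceq C_+$. The matrix bound follows because $h^\top CA_0Ch\le\alpha(h)\|h\|^2$.

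(c) If $\rho\ge1$, then $g_1=0$ by (2). Otherwise $\min(\bar nS^2,1)\le\rho^2<1$, so $S^2/\bar m\le\lambda/\bar n$. It then suffices to show that $\mathrm E[g_1^\top Cg_1]\le16S^2/\bar m$. For $m=0$ this follows from $\|g_1\|^2\le4S^2$.

For $m\ge1$ we use the ridge regression identity

$$g_1^\top Cg_1=\min_{c\in\mathbb R^m}\ \Big\|g_1-\sum_{i=1}^mc_i\bar z_i\Big\|^2+\|c\|^2 .$$

Let $r_i$ be the unobserved residual of the $i$-th unlabeled example, and take $c_i=r_i\|z_i\|\,\mathbf 1\{\|z_i\|>\rho\}/m$. Then $\sum_ic_i\bar z_i$ is an average of $m$ independent vectors with mean $g_1$ and expected squared norm at most $4S^2$. Each of the two terms on the right thus has expectation at most $4S^2/m$. Their sum is at most $8S^2/m\le16S^2/\bar m$. ∎
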